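# Minimax Rates for the Column Span in Low Rank Phase Retrieval: A Jump at $r/2$ Measurements per Column

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low Rank Phase Retrieval (LRPR) asks for an $n\times q$ matrix of rank $r$, given $m$ phaseless Gaussian projections of each column. The guarantee of Nayer and Vaswani spends order $\kappa^8\mu^2nr^3$ measurements on a first estimate of the column span, where $\kappa$ is the condition number and $\mu$ the incoherence. We find the minimax error of this estimation problem for real measurements, large $r$, $n\ge 2r$, $\kappa,\mu\ge2$ and $q\gtrsim\mu^2r$. Let $\Delta=\kappa^4\mu^2nr^2/(mq)$ and fix a small $\gamma>0$. The squared Frobenius subspace error has order $\min(r,r\Delta)$ for $m\le(1-\gamma)r/2$, and order $\min(r,\Delta)$ for $(1+\gamma)r/2\le m\le(1-\gamma)r$. Thus, below $r/2$ measurements per column, the initialization cost $\kappa^8\mu^2nr^3$ is optimal in every parameter, among all estimators. Above $r/2$, a polynomial time estimator saves a factor of $r$. With Gaussian noise of fixed relative level $\sigma$ inside the magnitude, bounded $\kappa$ and $m\le n$, the same jump occurs at $m=(1+\sigma^2)^2r/2$.

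## I. Introduction

Phase retrieval (PR) of an unstructured vector in $\mathbb R^n$ needs at least $n$ measurements. In LRPR [2], [3], many signals share an unknown $r$-dimensional subspace, and far fewer measurements per signal can suffice. The provable solutions [1], [3], [4] first estimate this subspace by a spectral method and then refine it.

In the analysis of Nayer and Vaswani [1], the first step has the worst dependence on the rank: it takes order $nr^3$ measurements, while an iteration takes order $nr^2$. By analogy with sparse PR and matrix completion, they argue that this cannot be improved. They also note that existing lower bounds for structured PR do not cover column-wise measurements. We prove such a lower bound, and we locate the number of measurements per column at which it stops holding.

### A. The Problem and Notation

*1) The problem.* We observe independent vectors $a_{ik}\sim N(0,I_n)$ and
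$$y_{ik}=|a_{ik}^\top x_k|,\qquad i\in[m],\ k\in[q],$$
where $x_k$ is column $k$ of $X^*$. Let $X^*=U^*\Sigma^*V^{*\top}$ be the reduced SVD. The class $\mathcal X$ consists of the real rank-$r$ matrices whose nonzero singular values lie in $[1/\kappa,1]$ and which satisfy the incoherence assumption of [1], namely $\max_k\|V^{*\top}e_k\|\le\mu\sqrt{r/q}$. On $\mathcal X$,
$$\|x_k\|^2\le\tau:=\mu^2r/q,\qquad \sum_k\|x_k\|^2\le r,\qquad \sum_k\|x_k\|^4\le\tau r. \tag{1}$$

A basis matrix is an $n\times r$ matrix with orthonormal columns. For two of them, let $\mathrm{SD}_F(U,U')=\|(I-UU^\top)U'\|_F$, and define $\mathrm{SD}_2$ likewise with the spectral norm. We study
$$\mathcal R:=\inf_{\hat U}\sup_{X^*\in\mathcal X}\mathbb E\,\mathrm{SD}_F^2(\hat U,U^*)\quad\text{in terms of}\quad \Delta:=\frac{\kappa^4\mu^2nr^2}{mq}=\frac{\kappa^4\tau nr}{m}.$$
The infimum is over all estimators. They may use $r,\kappa,\mu$ and unlimited computation.

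**Assumption 1.1.** A number $\gamma\in(0,1/4)$ is fixed, and
$$r\ge r_0,\qquad n\ge2r,\qquad 1\le m\le n,\qquad \kappa,\mu\ge2,\qquad q\ge C_0\mu^2r.$$
Here $C_0$ is a large numerical constant and $r_0$ is large in terms of $\gamma$.

*2) Notation.* We write $\|\cdot\|$ for the Euclidean or spectral norm. The letters $c,C$ denote positive constants that may change at each use, and $\lesssim,\asymp$ hide such constants. Unless called numerical, these constants may depend on $\gamma$. In the noisy model, they and $r_0$ may also depend on the noise level.

### B. Our Contributions, Existing Work, and Related Problems

*1) Our contributions.* Under Assumption 1.1, we determine $\mathcal R$ up to constants on both sides of $m=r/2$, including its dependence on $\kappa$ and $\mu$. When $\Delta\le1$, raising $m$ from $0.49r$ to $0.51r$ divides the optimal squared error by a factor of order $r$. This happens although neither value of $m$ would determine a generic column, even if $U^*$ were known. The main step is a bound of order $m/r$ on the Fisher information in one column, valid all the way up to $m=(1-\gamma)r/2$.

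*2) Existing work.* The initialization cost was of order $nr^4$ in [3]. It is of order $nr^3$ in [1] and in the later gradient method [4]. We know of no earlier minimax lower bound that is specific to LRPR.

For a single vector in $\mathbb R^r$, Mondelli and Montanari [5], building on Lu and Li [6], showed that positive correlation with the signal becomes attainable at $r/2$ measurements. Our threshold comes from theirs. Our estimator uses their spectral method on each column, and Lemma 3.3 is a weighted version of their second moment computation. Their impossibility result says that the correlation tends to zero. We need the exact order of the information that remains, since it accumulates over arbitrarily many columns. To obtain it we adapt an inequality of Lions and Villani [10] on square roots of nonnegative functions.

*3) Related problems.* When signs are observed, the problem is multi-task regression with a shared subspace. For well-conditioned tasks and constant noise, the rate for $\mathrm{SD}_2^2$ identified by Niu, Su, Xu and Yang [8] is $\frac{nr}{mq}(1+\frac rm)$. Their lower bound, like ours, draws the coefficients at random. Cai, Chakraborty and Kpotufe [9] sharpen these results and treat nonlinear links through a first moment, which vanishes for magnitudes. These rates change by only a constant factor when $m$ is doubled, so they have no jump.

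### C. Organization

Section II gives the estimator and the main result. Section III derives the result from seven lemmas, which are proved in the appendices. Section IV treats noise, and Section V concludes.

## II. The Estimator and the Minimax Rates for Noise-Free LRPR

### A. The estimator

The estimator starts from a coarse subspace. Inside it, it finds for each column a direction $w_k$ that has constant correlation with $x_k$. Fresh measurements then give a vector whose mean is exactly a multiple of $x_k$.

The parameter $\rho$ equals $1$ in the noise-free case. Put $\beta=(1+\gamma/2)/(2\rho^4)$ and $\epsilon_0=\sqrt{\gamma/8}$. The bounded function $T$ is given in (7).

**Algorithm 1.** Discard the columns whose measurements vanish. Split the measurements of each column into three batches. Batch 2 has size $m_2=\lceil\beta r\rceil$. Batches 1 and 3 have size $m_1=\lfloor(m-m_2)/2\rfloor$.

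1. *(Batch 1.)* Let $U^0$ hold the top $r$ eigenvectors of
$$Y=\frac1{m_1}\sum_{ik}\min(y_{ik}^2,\tau)(a_{ik}a_{ik}^\top-I).$$
In the *fast* version, set $\mathcal L=\{U^0\}$. In the *exhaustive* version, let $\mathcal L$ be a spectral norm $\epsilon_0$-net of the basis matrices, of size at most $(3/\epsilon_0)^{nr}$.

2. *(Batch 2.)* Let $\hat s_k=m_2^{-1}\sum_iy_{ik}^2$ and $s_k=\min(\hat s_k,\tau)$. For each $U\in\mathcal L$, choose $v_k$ uniformly among the unit top eigenvectors of
$$\sum_iT\big(y_{ik}/\sqrt{\hat s_k}\big)\,U^\top a_{ik}a_{ik}^\top U.$$
Set $w_k=Uv_k$ and $H(U)=\sum_ks_kv_kv_k^\top$.

3. *(Batch 3.)* For each $U\in\mathcal L$, form
$$M(U)=\frac1{m_1}\sum_{ik}s_k\cos\Big(\frac{y_{ik}}{\sqrt{s_k}}\Big)\Big[\cos(a_{ik}^\top w_k)\,w_k-\sin(a_{ik}^\top w_k)\,a_{ik}\Big]v_k^\top .$$

4. Return a basis matrix $\hat U$ that minimizes $\max_{U\in\mathcal L}\|(I-\hat U\hat U^\top)M(U)\|_F/\|H(U)\|^{1/2}$.

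In the fast version, step 4 is a QR decomposition of $M(U^0)$, so this version runs in polynomial time.

### B. The minimax rates

**Theorem 2.1 (Real Gaussian noise-free measurements).** *Let Assumption 1.1 hold.*

1. *If $m\le(1-\gamma)r/2$, then $\mathcal R\asymp\min(r,r\Delta)$. Step 1 alone, applied to all the measurements, attains this rate.*
2. *If $(1+\gamma)r/2\le m\le(1-\gamma)r$, then $\mathcal R\asymp\min(r,\Delta)$. The upper bound holds for every $m\ge(1+\gamma)r/2$. The exhaustive version attains it, and so does the fast version when $\Delta\le c$.*
3. *If $(m-r)q>\mu^2r(n-r)$, then $\mathcal R=0$. Each $X^*\in\mathcal X$ is then almost surely the only matrix of rank at most $r$ that fits the data, up to the signs of its columns.*

*The lower bounds also hold in probability. For every estimator there is an $X^*\in\mathcal X$ for which, with probability at least $1/3$, $\mathrm{SD}_F^2$ is at least $c$ times the stated rate.*

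Parts 1 and 2 are the main result. Part 3 is a dimension count of a familiar kind [13], [14], included to complete the picture.

**Corollary 2.2.** *Let Assumption 1.1 hold and let $0<\epsilon\le1$. Require $\mathrm{SD}_F(\hat U,U^*)\le\epsilon$ with probability at least $0.9$ for every $X^*\in\mathcal X$.*

- *If $m\le(1-\gamma)r/2$, then $mq\gtrsim\kappa^4\mu^2nr^3/\epsilon^2$ is necessary and sufficient.*
- *If $(1+\gamma)r/2\le m\le(1-\gamma)r$, then $mq\gtrsim\kappa^4\mu^2nr^2/\epsilon^2$ is necessary and sufficient.*

*In both cases the sufficiency holds in polynomial time.*

Necessity follows from the last assertion of the theorem, because $cr>1$ for $r\ge r_0$. Sufficiency follows from Markov's inequality.

### C. Discussion

*1) How far the initialization can be improved.* Theorem 2.1 of [1] reaches $\epsilon=c/\kappa^2$ from $m_0$ measurements per column when $m_0q\ge C\kappa^8\mu^2nr^3$. It puts no other condition on $m_0$. By Corollary 2.2, no exponent in this condition can be lowered while $m_0\le(1-\gamma)r/2$. Since $\mathrm{SD}_F^2\le r\,\mathrm{SD}_2^2$, the cost $nr^2/\delta^2$ of reaching $\mathrm{SD}_2\le\delta\le c$ is also optimal in that range. Once $m_0\ge(1+\gamma)r/2$, order $\kappa^8\mu^2nr^2$ measurements suffice for the same target $\epsilon$, with probability $0.9$.

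*2) What the lower bound covers.* It concerns the column span, which is the output of the initialization and the goal of PCA from magnitudes. Recovering all of $X^*$ requires $m>r$, and part 3 shows that $nr^3$ is not an information-theoretic limit there. With enough noise, the $nr^3$ lower bound extends to any fixed ratio $m/r$, as Section IV shows.

## III. Proving Theorem 2.1

### A. Lemmas needed for the lower bounds

Assumption 1.1 is in force throughout. To cover Section IV as well, we fix $\rho\in(0,1]$ and work with
$$y_{ik}=\Big|\rho\,a_{ik}^\top x_k+\sqrt{1-\rho^2}\,\|x_k\|\,\xi_{ik}\Big|, \tag{2}$$
where the $\xi_{ik}$ are independent standard Gaussians.

The hard instances have $r_1$ strong directions and $r_2$ weak ones. Let $r_2=\lfloor\gamma^2r/100\rfloor$ and $r_1=r-r_2$. Set $\lambda=2/\kappa$ if $4/\kappa^2\le r_2/r_1$, and $\lambda=1$ otherwise. In both cases $2/\kappa\le\lambda\le C/\kappa$. Let
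$$b=\Sigma u,\qquad \Sigma=\mathrm{diag}(I_{r_1},\lambda I_{r_2}),\qquad u\text{ uniform on the unit sphere of }\mathbb R^r .$$

Consider one column $x=Ub$ with sensing matrix $A=[a_1,\dots,a_m]$. Write $Z=U^\top A$, with row blocks $Z_1$ and $Z_2$ of heights $r_1$ and $r_2$. Let $p(y|Z)$ be the density of the column's measurements, averaged over $b$. It is smooth in $Z$ if $\rho<1$. If $\rho=1$ and $m\le(1-\gamma)r$, it is $C^1$ wherever $Z_1$ has rank $m$, by (5) below. Define the Fisher information
$$J:=\mathbb E_Z\int\frac{\|\nabla_{Z_2}p(y|Z)\|_F^2}{p(y|Z)}\,dy .$$
Such ratios are read as zero where the denominator vanishes.

**Lemma 3.1.** *Suppose $\rho<1$ or $m\le(1-\gamma)r$. For every estimator there is an $X^*\in\mathcal X$ such that, with probability at least $1/3$,*
$$\mathrm{SD}_F^2(\hat U,U^*)\ge c\min\Big(r,\frac{\mu^2nr^2}{qJ}\Big).$$

Let $\mathcal Nf=\langle z,\nabla f\rangle-\operatorname{tr}\nabla^2f$ be the Ornstein–Uhlenbeck operator. It multiplies the degree-$d$ Hermite component of $f$ by $d$.

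**Lemma 3.2.** *Let $f\ge0$ be a function of a standard Gaussian vector, with $\mathbb Ef=1$, in the $L^2$ domain of $\mathcal N$. Then*
$$\mathbb E\frac{\|\nabla f\|^4}{f^2}\le9\,\mathbb E(\mathcal Nf)^2,\qquad \mathbb E\frac{\|\nabla f\|^2}{f}\le8\,\mathbb E(\mathcal Nf)^2 .$$

Let $\bar p$ be the marginal density of $y$, and put $L(Z,y)=p(y|Z)/\bar p(y)$. Let $\mathbb E_0$ denote expectation when $Z$ and $y$ are drawn independently from their marginals. The operator $\mathcal N$ acts on $Z$.

**Lemma 3.3.** *If $\rho^4m\le(1-\gamma)r/2$, then $L(\cdot,y)$ is in the domain of $\mathcal N$ for almost every $y$, and $\mathbb E_0(\mathcal NL)^2\le Cm/r$.*

**Lemma 3.4.** *Let $\rho=1$. If $m\le(1-\gamma)r/2$, then $J\le C\kappa^{-4}m/r$. If $m\le(1-\gamma)r$, then $J\le C\kappa^{-4}r$.*

*Brief proof sketch.* The difficulty in bounding $J$ is its denominator, a sum over $2^m$ sign patterns that can be zero. Lemma 3.2 removes the denominator at the cost of one more derivative. The resulting second moment is governed by $\mathbb E(1-t^2)^{-m}$, where $t$ is the cosine between two random coefficient vectors. For isotropic coefficients, $t$ has density proportional to $(1-t^2)^{(r-3)/2}$, which explains the threshold $r/2$. The factor $\kappa^{-4}$ arises because $p$ depends on $Z$ only through $Z_1^\top Z_1+\lambda^2Z_2^\top Z_2$. The proofs are in Appendix A.

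### B. Lemmas needed for the upper bounds

**Lemma 3.5.** *If step 1 uses $m_1\ge cm$ measurements per column, then for $0<\epsilon\le1$,*
$$\Pr\{\mathrm{SD}_2(U^0,U^*)>\epsilon\}\le2\cdot9^n\exp(-cn\epsilon^2/\Delta).$$

**Lemma 3.6.** *Fix $U$ with $\mathrm{SD}_2(U,U^*)\le\epsilon_0$. For $x_k\neq0$, put $g_k=U^\top x_k$ and $\alpha_k=v_k^\top g_k/\|g_k\|$. Then $\mathbb E\alpha_k^2\ge c$.*

**Lemma 3.7.** *Let $\rho^4m\ge(1+\gamma)r/2$. Run steps 2–4 with a fixed list $\mathcal L$ of size at most $e^{Cnr}$ that contains some $U$ with $\mathrm{SD}_2(U,U^*)\le\epsilon_0$. Then $\mathbb E\,\mathrm{SD}_F^2(\hat U,U^*)\le C\Delta$.*

The proofs are in Appendix B.

### C. Proof of Theorem 2.1

*Lower bounds.* Insert Lemma 3.4 into Lemma 3.1. In part 1 this gives $c\min(r,r\Delta)$. In part 2 it gives $c\min(r,\kappa^4\mu^2nr/q)$, and $\kappa^4\mu^2nr/q\ge\Delta/2$ because $m\ge r/2$.

*Upper bounds.* The loss never exceeds $r$. Integrating Lemma 3.5 gives $\mathbb E\,\mathrm{SD}_2^2(U^0,U^*)\le C\Delta$, which proves part 1. For part 2, Lemma 3.7 applies directly to the exhaustive version. For the fast version, apply it conditionally on batch 1. If $\Delta\le c$, the event $\mathrm{SD}_2(U^0,U^*)>\epsilon_0$ adds at most $2re^{-c'n/\Delta}\le C\Delta$ to the risk.

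*Part 3.* Let $X'$ fit the data, with its columns in an $r$-dimensional space $\mathcal V$. Then $a_{ik}\perp x_k'-\varepsilon_{ik}x_k$ for some signs $\varepsilon_{ik}$.

Suppose that $\mathcal V\ne\mathrm{range}(U^*)$, and let $S=\{k:x_k\notin\mathcal V\}$. The columns $x_k$ with $k\notin S$ span a space $\mathcal W\subset\mathcal V$ of dimension $r-j$, for some $j\ge1$. The row space of $X^*$ therefore has a $j$-dimensional subspace supported on $S$. Hence $j\le\sum_{k\in S}\|V^{*\top}e_k\|^2\le\tau|S|$, and so $|S|(m-r)>j(n-r)$.

Fix $S$ and the signs, for which there are finitely many choices. The spaces $\mathcal V\supset\mathcal W$ form a manifold of dimension $j(n-r)$. For $k\in S$, each $a_{ik}$ is orthogonal to a nonzero vector determined by $x_k'$. So the admissible tuples $(\mathcal V,(x'_k),(a_{ik}))_{k\in S}$ form a semialgebraic set of dimension at most
$$j(n-r)+|S|r+|S|m(n-1)<|S|mn .$$
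Its projection onto the sensing vectors has measure zero.

Thus $\mathcal V=\mathrm{range}(U^*)$ almost surely. For a column $x_k'\ne\pm x_k$ in this space, the same count gives $r+m(n-1)<mn$. So almost surely there is no such column. ∎

## IV. The Threshold for Noisy LRPR

Consider $y_{ik}=\big|a_{ik}^\top x_k+\sigma\|x_k\|\xi_{ik}\big|$ with a fixed and known $\sigma>0$. As in [1], the noise is measured relative to the column norm, but here it need not be small. Define $\mathcal R$ as before, and let $m_c=(1+\sigma^2)^2r/2$.

**Theorem 4.1.** *Let Assumption 1.1 hold, with $r_0$ and the constants depending on $\gamma$ and $\sigma$.*

1. *If $m\le(1-\gamma)m_c$, then $c\min(r,r\Delta/\kappa^4)\le\mathcal R\le C\min(r,r\Delta)$.*
2. *If $(1+\gamma)m_c\le m\le n$, then $c\min(r,\Delta/\kappa^4)\le\mathcal R\le C\min(r,\Delta)$.*

*For bounded $\kappa$, the upper and lower bounds match.*

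*Proof.* Dividing the measurements by $\sqrt{1+\sigma^2}$ gives (2) with $\rho^2=1/(1+\sigma^2)$, and $m_c=r/(2\rho^4)$. The upper bounds follow from Lemmas 3.5 and 3.7 as above.

In case 1, Lemmas 3.2 and 3.3 give $J\le\mathbb E_0[\|\nabla L\|_F^2/L]\le Cm/r$. In case 2, reveal $b$ and the signs, which can only increase the Fisher information. The observations are then independent $N(\rho z_i^\top b,(1-\rho^2)\|b\|^2)$ variables, where $z_i$ is column $i$ of $Z$. Hence $J\le m\rho^2/(1-\rho^2)=m/\sigma^2$. Lemma 3.1 completes both cases. ∎

## V. Conclusions

For real measurements and the parameter range of Assumption 1.1, the initialization cost of [1] is minimax optimal below $r/2$ measurements per column. Between $r/2$ and $r$ it exceeds the optimum by a factor of order $r$. We have not treated complex measurements, the window $m=(1+o(1))r/2$, or the lower bound for $r-o(r)\le m\le r$. In part 2 of Theorem 2.1, we attain the rate in polynomial time only when $\Delta\le c$.

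## Appendix A: Proofs of the Lemmas for the Lower Bounds

### A. Proof of Lemma 3.1

*The matrices.* Write $\mathbb R^n=\mathbb R^{r_1}\oplus\mathbb R^{r_2}\oplus\mathbb R^{n-r}$, and let $U_1$ be the standard basis of the first summand. Put $q'=\lceil4q/\mu^2\rceil\le q$. For a basis matrix $U=[U_1,W]$, take
$$X^*=\tfrac34\sqrt{r/q'}\;U\Sigma B,\qquad B=[u_1,\dots,u_{q'},0,\dots,0],$$
where the $u_k$ are independent copies of $u$.

The vector $\sqrt r\,u$ is isotropic and sub-Gaussian, and $q'\ge4C_0r$. By [11, Theorem 4.6.1], with probability at least $0.99$ all singular values of $B$ lie in $\sqrt{q'/r}\,[2/3,4/3]$. The nonzero singular values of $X^*$ then lie in $[\lambda/2,1]$, and $\|V^{*\top}e_k\|\le1/\sigma_{\min}(B)\le\mu\sqrt{r/q}$. So $X^*\in\mathcal X$ on this event.

Up to a known scale, the data from the nonzero columns are $q'$ independent draws from the law $P_W$ of $(A,y)$ with $y\sim p(\cdot|U^\top A)$. The density $p$ is invariant under $Z_2\mapsto OZ_2$ for orthogonal $O$, so $P_W$ depends only on $\mathrm{range}(W)$.

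*Hellinger distance.* Given $W$ and $W'$, choose the bases so that $W'=W\cos\Theta+W_\perp\sin\Theta$. Here $\Theta$ is the diagonal matrix of principal angles, and $[U_1,W,W_\perp]$ has orthonormal columns. Let $W_s=W\cos s\Theta+W_\perp\sin s\Theta$ and $U_s=[U_1,W_s]$.

Since $U_s^\top\dot W_s=0$, the matrix $\dot W_s^\top A$ is independent of $U_s^\top A$. Also $\partial_sp(y|U_s^\top A)=\langle\nabla_{Z_2}p,\dot W_s^\top A\rangle$. Therefore
$$\mathbb E\int\frac{(\partial_sp)^2}{p}\,dy=\mathbb E\int\frac{\|\dot W_s\nabla_{Z_2}p\|_F^2}{p}\,dy=\frac J{r_2}\|\Theta\|_F^2 .$$
The last step uses the invariance of $p$. Integrating $\partial_s\sqrt p$ over $[0,1]$ and applying Cauchy–Schwarz gives
$$\int\big(\sqrt{dP_W}-\sqrt{dP_{W'}}\big)^2\le\frac{J\|\Theta\|_F^2}{4r_2}\le\frac J{r_2}\|\sin\Theta\|_F^2. \tag{3}$$

*Assouad's argument.* Let $\nu$ be a uniform $(n-r)\times r_2$ sign matrix, with $N=(n-r)r_2$ entries. Let $W_\nu$ span the columns of the stacked matrix $(0;\,I;\,\delta\nu)$, where
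$$\delta^2=c_1\min\big(1/n,\ r_2/(q'J)\big)$$
and $c_1$ is a small numerical constant. Flipping one sign of $\nu$ gives $\|\sin\Theta\|_F\le2\delta$. By (3) and subadditivity over columns, the two laws of the data are within $2\sqrt{c_1}\le0.1$ in total variation.

Let $K$ be the $(3,2)$ block of $\hat U\hat U^\top$. Each entry of $\mathrm{sign}(K)$ differs from that of $\nu$ with probability at least $0.45$. So with probability at least $0.38$, at least $N/10$ entries differ, and then $\|K-\delta\nu\|_F\ge\delta\sqrt{N/10}$.

The same block of $UU^\top$ is $\delta\nu(I+\delta^2\nu^\top\nu)^{-1}$, which is within $\delta^3\|\nu\|^2\sqrt N$ of $\delta\nu$ in Frobenius norm. With probability at least $0.99$ we have $\|\nu\|^2\le Cn$, and this distance is then at most $0.05\,\delta\sqrt N$. Hence, with probability above $1/3$, both $X^*\in\mathcal X$ and
$$\mathrm{SD}_F^2(\hat U,U)=\tfrac12\|\hat U\hat U^\top-UU^\top\|_F^2\ge\frac{\delta^2N}{16}\ge c\min\Big(r,\frac{\mu^2nr^2}{qJ}\Big).$$
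By averaging, some fixed $X^*\in\mathcal X$ has the stated property. ∎

### B. Proof of Lemma 3.2

Put $D=\mathbb E(\mathcal Nf)^2$. By the Hermite expansion, each of $\mathrm{Var}f$, $\mathbb E\|\nabla f\|^2$ and $\mathbb E\|\nabla^2f\|_F^2$ is at most $D$.

First let $f$ be smooth and positive. Take a smooth, compactly supported $\chi$ with $0\le\chi\le1$, and put $Q=\mathbb E[\chi^4\|\nabla f\|^4/f^2]$. Gaussian integration by parts gives
$$Q=-\mathbb E\big\langle\nabla(1/f),\ \chi^4\|\nabla f\|^2\nabla f\big\rangle=\mathbb E\frac{\chi^4\big(2\nabla f^\top\nabla^2f\,\nabla f-\|\nabla f\|^2\mathcal Nf\big)+4\chi^3\|\nabla f\|^2\langle\nabla\chi,\nabla f\rangle}{f}.$$
By Cauchy–Schwarz, $Q\le\sqrt{QD}\,(3+4\sup\|\nabla\chi\|)$. Letting $\chi\uparrow1$ with $\sup\|\nabla\chi\|\to0$ proves the first inequality.

For general $f$, apply this to the smooth positive function $e^{-s\mathcal N}f$. As $s\to0$, it converges to $f$ in $L^2$ together with its gradient, so Fatou's lemma applies along a subsequence.

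For the second inequality, Chebyshev gives $\Pr\{f<1/2\}\le4D$. Splitting on this event,
$$\mathbb E\frac{\|\nabla f\|^2}f\le2\,\mathbb E\|\nabla f\|^2+\sqrt{9D}\sqrt{4D}\le8D.\qquad∎$$

### C. Proof of Lemma 3.3

Let $b'$ be a copy of $b$ with the same norm, conditionally independent of $b$ given that norm. Put $t=b^\top b'/\|b\|^2$ and $m_\star=(1-\gamma/2)r/2$.

*1) The overlap.* We first show that
$$\mathbb E(1-t^2)^{-m_\star}\le C. \tag{4}$$
Let $t_d$ denote the inner product of two independent uniform unit vectors in $\mathbb R^d$. For $0\le a\le d/2-1$,
$$\mathbb E(1-t_d^2)^{-a}=\frac{\mathrm B(\frac12,\frac{d-1}2-a)}{\mathrm B(\frac12,\frac{d-1}2)}\le C\sqrt{\frac d{d-2a}} .$$
This proves (4) when $\lambda=1$.

Now let $\lambda^2\le r_2/r_1$. The norm of $b$ determines the squared norm $\omega\sim\mathrm{Beta}(r_2/2,r_1/2)$ of the last $r_2$ coordinates of $u$. Thus
$$t=(1-\eta)t_{r_1}+\eta\,t_{r_2},\qquad \eta=\frac{\lambda^2\omega}{1-\omega+\lambda^2\omega}\le\omega,$$
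where $\omega,t_{r_1},t_{r_2}$ are independent. By concavity, $1-t^2\ge(1-\eta)(1-t_{r_1}^2)+\eta(1-t_{r_2}^2)$.

If $\omega\le1/2$, then $\eta\le r_2/r$, and the weighted AM–GM inequality gives $1-t^2\ge(1-t_{r_1}^2)(1-t_{r_2}^2)^{r_2/r}$. This event contributes at most $C$ to (4), because $r_1-2m_\star\ge\gamma r/4$ and $r_2-2m_\star r_2/r=\gamma r_2/2$.

If $\omega>1/2$, use $1-t^2\ge(1-\omega)(1-t_{r_1}^2)$. Let $l=\lceil m_\star+\gamma r/8\rceil$, so that $r_1/2-l\ge\gamma r/20$. Then
$$\mathbb E\big[(1-\omega)^{-m_\star}\mathbf 1_{\omega>1/2}\big]\le2^{-\gamma r/8}\,\mathbb E(1-\omega)^{-l}=2^{-\gamma r/8}\prod_{i=1}^l\frac{r/2-i}{r_1/2-i}\le2^{-\gamma r/8}e^{5r_2/\gamma}\le1 .$$
This proves (4). In particular $\mathbb Ee^{m_\star t^2}\le C$, so every fixed moment of $rt^2$ is bounded.

*2) The Hermite coefficients.* For fixed $y$, the function $L(\cdot,y)$ is the density of $Z$ given $y$, relative to the Gaussian measure. Its Hermite coefficients are therefore conditional expectations given $y$. Let $w_d$ be the expected sum of their squares at degree $d$. By Jensen's inequality, conditioning also on $\|b\|$ can only increase $w_d$.

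Put $\hat b=b/\|b\|$ and $\tilde y=y/\|b\|$. The entries of $\tilde y$ are independent half-normal variables, independent of $b$. Let $h_l$ be the orthonormal Hermite polynomials. Given $(y,b)$, the columns $z_i$ of $Z$ are independent, and their components orthogonal to $b$ are still standard Gaussian. Moreover, $\mathbb E[h_l(z_i^\top\hat b)\mid y,b]$ equals $\rho^lh_l(\tilde y_i)$ for even $l$ and vanishes for odd $l$.

So, given $(y,\|b\|)$, the components of odd degree vanish, and the component of degree $2j$ is
$$\rho^{2j}\,\mathbb E_{\hat b\,|\,\|b\|}\sum_{j_1+\dots+j_m=j}\ \prod_{i=1}^mh_{2j_i}(\tilde y_i)\,h_{2j_i}(z_i^\top\hat b).$$
For a standard Gaussian $z$ we have $\mathbb E_z[h_l(z^\top\hat b)h_{l'}(z^\top\hat b')]=t^l\mathbf 1_{l=l'}$. Hence $w_{2j}\le\binom{m+j-1}{j}\mathbb E(\rho^4t^2)^j$.

*3) Summation.* Put $m'=\rho^4m$. We use
$$\sum_jj^2\binom{m+j-1}jx^j=\frac{mx(1+mx)}{(1-x)^{m+2}}\qquad\text{and}\qquad 1-\rho^4t^2\ge(1-t^2)^{\rho^4}.$$
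They give
$$\sum_dd^2w_d\le4\,\mathbb E\big[m't^2(1+m't^2)(1-t^2)^{-m'-2}\big].$$
For $r\ge r_0$ we have $(1+\gamma/2)(m'+2)\le m_\star$. Apply Hölder's inequality with exponent $1+\gamma/2$ on the last factor. By (4) and the moment bounds on $rt^2$, the right side is at most $Cm'/r$.

For almost every $y$, the Hermite series thus converges to a function in the domain of $\mathcal N$. As densities, this function and $L(\cdot,y)$ have the same polynomial moments, and both have finite exponential moments. They therefore coincide, and $\mathbb E_0(\mathcal NL)^2=\sum_dd^2w_d\le Cm/r$. ∎

### D. Proof of Lemma 3.4

Let $G=Z_1^\top Z_1+\lambda^2Z_2^\top Z_2$. The vector of signed measurements is $\zeta=Z^\top\Sigma u=G^{1/2}w$, where $w$ is independent of $Z$ and is distributed as $m$ coordinates of $u$. So $\zeta$ has conditional density
$$f(\zeta|G)=c_{m,r}(\det G)^{-1/2}\big(1-\zeta^\top G^{-1}\zeta\big)_+^{(r-m-2)/2}, \tag{5}$$
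and $p(y|Z)$ is the sum of $f$ over the $2^m$ signings of $y$. With $S=\nabla_Gp$,
$$\nabla_{Z_1}p=2Z_1S,\qquad\nabla_{Z_2}p=2\lambda^2Z_2S. \tag{6}$$

By [12, Proposition 10.4], for $s\ge1$,
$$\Pr\Big\{\sigma_{\min}(Z_1)^{-1}\ge\frac{e\sqrt{r_1}}{r_1-m+1}\,s\Big\}\le s^{-(r_1-m+1)}.$$
Here $r_1-m\ge\gamma r/2$. Also $\Pr\{\|Z_2\|>2\sqrt r+s\}\le e^{-s^2/2}$. Hence $R:=\|Z_2\|^2/\sigma_{\min}^2(Z_1)$ satisfies $\mathbb E[R^2\mathbf 1_{R>K}]\le Ce^{-cr}$ for some constant $K$.

*First bound.* Let $\Gamma=\|\nabla L\|_F^2/L$. Applying Lemma 3.2 for each $y$, and then Lemma 3.3, shows that both $\mathbb E_0\Gamma$ and $\mathbb E_0\Gamma^2$ are at most $Cm/r$. By (6), $\|\nabla_{Z_2}p\|_F^2\le\lambda^4R\,\|\nabla_{Z_1}p\|_F^2$. Thus
$$J\le\lambda^4\,\mathbb E_0[R\Gamma]\le\lambda^4\Big(K\,\mathbb E_0\Gamma+Ce^{-cr}\sqrt{\mathbb E_0\Gamma^2}\Big)\le C\lambda^4m/r .$$

*Second bound.* By Cauchy–Schwarz over the signings, $J\le\mathbb E\|\nabla_{Z_2}\log f\|_F^2$. From (5),
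$$\|\nabla_G\log f\|_F\le\|G^{-1}\|\Big(\sqrt m+\frac r{1-\|w\|^2}\Big).$$
Since $1-\|w\|^2\sim\mathrm{Beta}(\frac{r-m}2,\frac m2)$ and $r-m\ge\gamma r$, we have $\mathbb E(1-\|w\|^2)^{-2}\le C$. Using $G\succeq Z_1^\top Z_1$,
$$J\le C\lambda^4r^2\,\mathbb E\big[\|Z_2\|^2\sigma_{\min}^{-4}(Z_1)\big]\le C\lambda^4r .$$
Both claims follow from $\lambda\le C/\kappa$. ∎

## Appendix B: Proofs of the Lemmas for the Upper Bounds

### A. Proof of Lemma 3.5

For $x_k\ne0$, write $y_{ik}=\|x_k\||\zeta|$, where $\zeta$ is the standardized signed measurement. Then $\mathbb E[a_{ik}a_{ik}^\top-I\mid\zeta]=\rho^2(\zeta^2-1)x_kx_k^\top/\|x_k\|^2$. Integration by parts gives
$$\mathbb EY=\rho^2\sum_k2\,\mathbb E\big[\zeta^2\mathbf 1\{\zeta^2\le\tau/\|x_k\|^2\}\big]\,x_kx_k^\top .$$
Each coefficient in the sum exceeds $1/3$. So $\mathbb EY$ has the range of $U^*$, and its $r$-th eigenvalue is at least $\rho^2/(3\kappa^2)$.

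For a unit vector $v$ and an integer $l\ge2$,
$$\mathbb E\big|\min(y_{ik}^2,\tau)\big((a_{ik}^\top v)^2-1\big)\big|^l\le C^l\,l!\,\tau^{l-2}\|x_k\|^4 .$$
Bernstein's inequality, (1) and a $1/4$-net of the sphere give, for $s\le1$,
$$\Pr\{\|Y-\mathbb EY\|>s\}\le2\cdot9^n\exp\big(-cms^2/(\tau r)\big).$$
By the Davis–Kahan theorem, $\mathrm{SD}_2(U^0,U^*)\le6\kappa^2\|Y-\mathbb EY\|/\rho^2$. Take $s=\rho^2\epsilon/(6\kappa^2)$. ∎

### B. Proof of Lemma 3.6

We use [5, Lemma 2], in the real form given in [7, Lemma 2.2].

**Fact.** *Let $z_1,\dots,z_{m_2}$ be independent standard Gaussian vectors in $\mathbb R^r$, with $r\to\infty$ and $m_2/r\to\beta$. Let $g$ be a unit vector, and draw $y_i$ from a fixed channel with input $G_i=z_i^\top g$. Suppose that $T=T(y_1)$ is bounded and has an atom at the supremum $T_{\max}>0$ of its support. For $s>T_{\max}$, put*
$$\phi(s)=s\,\mathbb E\frac{TG_1^2}{s-T},\qquad\psi(s)=s\Big(\frac1\beta+\mathbb E\frac T{s-T}\Big).$$
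*Then $\phi$ is nonincreasing, $\psi$ is convex with a minimizer $\bar s$, and $\psi(\max(s,\bar s))=\phi(s)$ has a unique solution $s^*$. If $\psi'(s^*)>0$, the two largest eigenvalues of $m_2^{-1}\sum_iT(y_i)z_iz_i^\top$ converge almost surely to $\psi(s^*)>\psi(\bar s)$. The squared inner product of its top eigenvector with $g$ then converges to $\psi'(s^*)/(\psi'(s^*)-\phi'(s^*))>0$.*

Put $z_i=U^\top a_{ik}$ and $g=g_k/\|g_k\|$. The part of $x_k$ outside $\mathrm{range}(U)$ acts as independent Gaussian noise. So $y_{ik}/\|x_k\|=|\zeta_i|$, where $\zeta_i$ is standard Gaussian and has correlation
$$\rho'=\rho\|g_k\|/\|x_k\|\in[\rho_0,1],\qquad\rho_0:=\rho\sqrt{1-\epsilon_0^2},$$
with $G_i$. Our parameters satisfy $2\beta\rho_0^4>1$. We can therefore fix $\theta$ with $1/(2\beta\rho_0^2)<\theta<1/\sqrt{2\beta}<1$. Following [5], take
$$T=\frac F{1+F},\qquad F(y)=\theta\big(\min(y^2,K)-1\big), \tag{7}$$
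with $K$ a large constant. This $T$ is bounded and Lipschitz, and it equals $T_{\max}\in(0,1)$ for $y\ge\sqrt K$.

As $K\to\infty$, uniformly in $\rho'\in[\rho_0,1]$,
$$\psi'(1)=\tfrac1\beta-\mathbb EF^2\to\tfrac1\beta-2\theta^2>0,$$
$$\phi(1)-\psi(1)=\rho'^2\,\mathbb E[F\,(\zeta_1^2-1)]-\tfrac1\beta\to2\theta\rho'^2-\tfrac1\beta>0 .$$
Fix $K$ so that both quantities are positive for all such $\rho'$. Then $\bar s<1<s^*$, so $\psi'(s^*)>0$ and the Fact applies for each fixed $\rho'$.

It remains to allow for a varying $\rho'$ and the estimated scale. The value $\mathbb E\alpha_k^2$ depends only on $(r,\rho')$. If the lemma failed, it would tend to zero along a sequence with $r\to\infty$ and $\rho'\to\rho_\infty\in[\rho_0,1]$.

Couple this sequence with the model of correlation $\rho_\infty$ by writing $G_i=\rho'\zeta_i+\sqrt{1-\rho'^2}\,\zeta_i'$. Use the same $\zeta_i$, $\zeta_i'$ and components orthogonal to $g$ in both models. The two matrices $[z_1,\dots,z_{m_2}]$ then differ by $o(\sqrt r)$ in norm, in probability. Since $\hat s_k/\|x_k\|^2\to1$, the weights $T(y_{ik}/\sqrt{\hat s_k})$ and $T(|\zeta_i|)$ differ by $o(1)$, uniformly in $i$. So the two weighted matrices, divided by $m_2$, differ by $o(1)$ in norm. By the eigenvalue gap and the Davis–Kahan theorem, $\alpha_k^2$ has a positive limit in probability. This is a contradiction. ∎

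### C. Proof of Lemma 3.7

The hypothesis on $m$ gives $m_1\ge cm$.

*1) Averaging over batch 3.* For centered jointly Gaussian $P,Q$,
$$\mathbb E[\sin P\sin Q]=e^{-(\mathrm{Var}P+\mathrm{Var}Q)/2}\sinh\mathrm{Cov}(P,Q).$$
The cosine is even, so the magnitude in $\cos(y_{ik}/\sqrt{s_k})$ can be dropped. Gaussian integration by parts in $a_{ik}$ then gives, for every $U\in\mathcal L$,
$$\bar M(U):=\mathbb E[M(U)\mid\text{step 2}]=\sum_k\ell_k\,(x_k^\top w_k)\,x_kv_k^\top ,$$
where
$$\ell_k=\rho^2e^{-(1+\|x_k\|^2/s_k)/2}\,\frac{\sinh t_k}{t_k},\qquad t_k=\frac{\rho\,x_k^\top w_k}{\sqrt{s_k}} .$$
Since $1\le\sinh(t)/t\le e^{|t|}$, we have $0\le\ell_k\le1$, and $\ell_k\ge c$ whenever $s_k\ge\|x_k\|^2/4$. The range of every $\bar M(U)$ lies in $\mathrm{range}(U^*)$.

Condition on step 2, and fix $U$ and a matrix $W$ with $\|W\|_F=1$. The $(i,k)$ summand of $\langle M(U),W\rangle$ is at most $s_k(\|Wv_k\|+|a_{ik}^\top Wv_k|)/m_1$ in absolute value. So $\langle M(U)-\bar M(U),W\rangle$ is sub-Gaussian with variance proxy
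$$\frac C{m_1}\sum_ks_k^2\|Wv_k\|^2\le\frac{C\tau}m\|H(U)\| .$$
Let $\mathcal E=\max_{U\in\mathcal L}\|M(U)-\bar M(U)\|_F/\|H(U)\|^{1/2}$. A union bound over $\mathcal L$ and a net of $5^{nr}$ matrices $W$ yields
$$\mathbb E[\mathcal E^2\mid\text{step 2}]\le C\tau nr/m. \tag{8}$$
The objective in step 4 is at most $\mathcal E$ at $U^*$, and hence also at $\hat U$.

*2) Averaging over batch 2.* From now on, $U$ is an element of $\mathcal L$ with $\mathrm{SD}_2(U,U^*)\le\epsilon_0$. Write $\hat g_k=g_k/\|g_k\|$ and $v_k=\alpha_k\hat g_k+\sqrt{1-\alpha_k^2}\,o_k$. The law of $(s_k,v_k)$ is invariant under orthogonal maps that fix $g_k$. So, given $(s_k,\alpha_k)$, the vector $o_k$ is uniform on the unit sphere of $g_k^\perp$.

We have $x_k^\top w_k=\alpha_k\|g_k\|$, and $\ell_k$ is a function of $(s_k,\alpha_k)$. Therefore
$$M_0:=\mathbb E\bar M(U)=\Big(\sum_k\mathbb E[\ell_k\alpha_k^2]\,x_kx_k^\top\Big)U .$$
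The ratio $\hat s_k/\|x_k\|^2$ has mean $1$ and variance $2/m_2$, so $\Pr\{s_k<\|x_k\|^2/4\}\le4/m_2$. With Lemma 3.6, this gives $\mathbb E[\ell_k\alpha_k^2]\ge c$. Thus $M_0$ has the range of $U^*$ and $\sigma_{\min}(M_0)\ge c/\kappa^2$. By independence across columns,
$$\mathbb E\|\bar M(U)-M_0\|_F^2\le\sum_k\|x_k\|^4\le\tau r. \tag{9}$$

*3) Bounding $\mathbb E\|H(U)\|$.* We have
$$H(U)\preceq2\sum_ks_k\hat g_k\hat g_k^\top+2\sum_ks_ko_ko_k^\top .$$
Since $\|x_k\|^2\le2\|g_k\|^2$ and $\sum_kg_kg_k^\top\preceq I$, the first sum has expected norm at most
$$4+\sum_k\mathbb E\big(\hat s_k-2\|x_k\|^2\big)_+\le4+2r/m_2\le8 .$$
For a unit vector $z$, the variable $(z^\top o_k)^2$ has sub-exponential norm at most $C/r$. As $s_k\le\tau\le1$, conditionally on the $s_k$,
$$\mathbb E\exp\Big(cr\sum_ks_k(z^\top o_k)^2\Big)\le\exp\Big(\sum_ks_k\Big).$$
A net of $9^r$ vectors $z$ bounds the expected norm of the second sum by $C(1+\mathbb E\sum_ks_k/r)\le C$. So $\mathbb E\|H(U)\|\le C$.

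*4) Conclusion.* By the triangle inequality and the bound on the objective,
$$\sigma_{\min}(M_0)\,\mathrm{SD}_F(\hat U,U^*)\le\|(I-\hat U\hat U^\top)M_0\|_F\le2\,\mathcal E\,\|H(U)\|^{1/2}+\|\bar M(U)-M_0\|_F .$$
Square and take expectations. Using (8), (9) and $m\le n$,
$$\mathbb E\,\mathrm{SD}_F^2(\hat U,U^*)\le C\kappa^4\Big(\frac{\tau nr}m+\tau r\Big)\le C\Delta.\qquad∎$$
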